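# Musical Chairs: Balanced experts can replace width in reasoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Experts are thought to help a transformer store facts while doing little for its reasoning. The theory behind this view assumes that each token is routed separately, whereas many Mixture-of-Experts (MoE) designs limit how many tokens an expert may take. We ask what that limit can compute. We prove that under balanced routing, one layer of width three, with no attention and $n$ constant experts, decides distances in $n$-vertex directed graphs. A fourth coordinate lets it mark a shortest path. The number of experts is optimal to first order: every one-layer causal model with $o(n)$ bits of width needs $(1-o(1))n$ experts. On the length-2 path problem we determine the exchange rate between the two resources. The number of experts plus the width in bits must be $\Omega(n)$, and either resource suffices alone. Lastly, we show that the treatment of overflow matters at every constant depth. Dropping the excess tokens keeps a model in $\mathsf{TC}^0$, while passing them to the next free expert gives exactly the power of comparator circuits.

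## 1 Introduction

An MoE layer holds many small networks, called experts, and applies only a few of them to each token. Jelassi et al. (2025) showed that adding experts improves memorization far more than reasoning. On the reasoning side, they prove that a one-layer transformer needs nearly linear width to detect a path of length two in a graph, however many experts it has. They suggest that the need for width persists across MoE designs, and they leave experiments with other routing mechanisms for later work.

Their proof treats the MoE layer as a function of a single token. This is accurate for the dropless router that they study. It is not accurate when experts have a capacity, because the expert that one token receives then depends on what the other tokens asked for. This dependence is usually regarded as a defect. In this paper we ask whether a model can reason with it, and how many experts that takes.

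We start with balanced routing (Lewis et al., 2021), which gives every expert the same number of tokens. Take one expert per vertex, and let each edge token sit at the expert of its tail. If a query token moves from expert $d$ to expert $s$, some edge leaving $s$ must give up its seat and move to its head. That edge displaces another, and so on, until the empty seat at $d$ is filled. The cheapest such chain is a shortest path. We show that three dimensions are enough to set this up (Theorem 3.2).

We then prove a matching lower bound (Theorem 3.4). The router passes one price per expert to the last token, and these prices can affect it in only a limited number of ways, whatever their precision. It follows that one expert per vertex is necessary. On the length-2 path problem, one expert is worth $\Theta(1)$ bits of width. Finally, we turn to deep models and to routers that work from left to right (Section 3.4). Table 1 collects the results.

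| Routing | One layer, path problem on all $n$-vertex graphs | Constant depth, polynomial size |
|---|---|---|
| Dense or dropless | needs $b=\Omega(n^2)$ for every $K$ | within $\mathsf{TC}^0$ |
| Dropping | needs $K\ge(1-o(1))n$ if $b=o(n)$ | within $\mathsf{TC}^0$ |
| Rerouting | needs $K\ge(1-o(1))n$ if $b=o(n)$ | exactly comparator circuits |
| Balanced | same lower bound, **attained by $K=n$ at width 3** | solves an $\mathsf{NL}$-complete problem |

*Table 1: $K$ is the number of experts and $b$ is the width in bits. The last column allows pause tokens.*

## 2 Related work

**Load balancing.** Lepikhin et al. (2020) and Fedus et al. (2022) drop the tokens that exceed an expert's capacity, and the latter also experiment with rerouting them. Lewis et al. (2021) solve an assignment problem, Clark et al. (2022) approximate it by Sinkhorn's iteration, and Dong et al. (2025) use network flows. Zhou et al. (2022) let the experts choose their tokens. It is known that such rules leak information between tokens, and Hayes et al. (2024) turn the leak into an attack. Buljić (2026) studies the complexity of finding balanced schedules. We know of no earlier analysis of what the leak adds to a model's expressive power.

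**Theory of MoEs.** The closest work is Jelassi et al. (2025), whose lower bound adapts one of Sanford et al. (2024). Later papers study the number of active experts (Boix-Adserà & Rigollet, 2025) and the rank of the router (Wong et al., 2026). These results concern routers that act on each token separately.

**Transformers and graph reasoning.** Constant-depth transformers of logarithmic precision lie in $\mathsf{TC}^0$ (Merrill & Sabharwal, 2023). Known constructions for graph connectivity use logarithmic depth (Sanford et al., 2024; Merrill & Sabharwal, 2025), and Yehudai et al. (2025) study how linear width can replace depth on graph tasks. Our construction has depth one and constant width.

**Borrowed ideas.** The reduction from paths to assignments is classical (Ahuja et al., 1993). Our router uses the neighborliness of the moment curve (Gale, 1963), which Sanford et al. (2023) applied to attention. Lemma B.2 is the usual splitting of a softmax between two parties, and Lemma B.3 is a known count from tropical geometry (Develin & Sturmfels, 2004). The link between greedy matching and comparator circuits is due to Mayr & Subramanian (1992) and Cook et al. (2014).

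## 3 Theory: trading experts for width

### 3.1 Setting

A transformer embeds the $t$-th of its $N$ tokens as $h_t\in\mathbb R^m$, depending on the token and on $t$. Each layer first applies $H\ge0$ causal attention heads:
$$h_t\leftarrow h_t+\sum_{a=1}^H\sum_{i\le t}\operatorname{softmax}_{i\le t}\big(h_t^\top U_ah_i\big)\,V_ah_i .$$
It then computes scores $S_{tj}=\langle r_j,h_t\rangle$ for $K$ experts $\psi_1,\dots,\psi_K$, each a ReLU network with one hidden layer. A routing rule assigns token $t$ to an expert $\pi(t)$, and $\psi_{\pi(t)}(h_t)$ is added to $h_t$. In the last layer, $\psi_{\pi(t)}(h_t)$ is instead a scalar output. The model answers *yes* if the last token's output is nonnegative.

We consider five rules. Here $C$ is the capacity, and an expert is *full* once it holds $C$ tokens. The first four rules break ties by index.

- **Dropless.** Each token takes its highest-scoring expert. A dense model is the case $K=1$.
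- **Dropping.** From left to right, each token tries its highest-scoring expert. If that expert is full, the token receives the output $0$.
- **Rerouting.** From left to right, each token takes its highest-scoring expert that is not full. We require $KC\ge N$.
- **Expert choice.** Each expert takes its $C$ highest-scoring tokens, and each token receives the sum of the outputs of the experts that took it.
- **Balanced.** We have $N=KC$, and $\pi$ maximizes $\sum_tS_{t\pi(t)}$ among the assignments that give every expert exactly $C$ tokens.

The precision is an integer $p\ge\log_2(Nm)$. Parameters and embeddings are multiples of $2^{-p}$ of magnitude at most $2^p$, and each coordinate of a head's output may be off by $2^{-p}$. A model *solves* a problem if it is correct for all such errors and for every optimal balanced assignment. We call
$$b=m(H+1)p$$
the *width in bits*. At logarithmic precision, the lower bound of Jelassi et al. (2025) reads $b=\Omega(n)$.

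**Definition 3.1 (Path problem).** The input is a simple directed graph on $[n]$ with out-degrees at most $\Delta\le n$. The destination is $d=n$, and its outgoing edges are ignored. The graph is written as $n$ consecutive lists of $\Delta$ tokens, so $N=n\Delta$. List $u$ holds the edges $(u,v)$ in any order, padded with loops $(u,u)$. List $d$ holds only loops, except that its last token is a query $(s,\ell)$ with $s\ne d$ and $1\le\ell<n$. The task is to decide whether $\operatorname{dist}(s,d)\le\ell$. The *length-2 path problem* is the case $\ell=2$.

### 3.2 Balanced experts find shortest paths at width three

**Upper bound for balanced routing.** Our first construction needs no attention, and its experts compute nothing.

**Theorem 3.2.** *For all $n$ and $\Delta$, the path problem is solved by one balanced layer with $m=3$, $H=0$, $p=O(\log n)$ and $K=n$ constant experts. With $m=4$ and three neurons per expert, the layer also marks a path: when the answer is yes, the edge tokens with nonnegative output form a shortest path from $s$ to $d$.*

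The router vectors are $r_j=(j,j^2,j^3)$. An edge $(u,v)$ is confined to its two endpoints by the penalty $(j-u)^2(j-v)^2$. The quartic and constant terms of this penalty contribute the same total to every balanced assignment, which leaves three coefficients. The proof is in Appendix B.1. It shows more generally that the layer computes minimum-cost circulations, so it also covers polynomially bounded positive integer edge lengths.

The decision is read at the last position, so it makes no use of future tokens.

**Approximate balancing suffices.** In practice, balance is often sought by adding a bias to each expert's score.

**Proposition 3.3.** *Let the scores be integers, let $N=KC$, and let $\beta>N\ln(4NK^2)$. Suppose that $P_{tj}=\operatorname{softmax}_j(\beta S_{tj}+c_j)$ satisfies $\sum_j|\sum_tP_{tj}-C|\le 1/(4K)$. If $j$ maximizes $P_{tj}$, then some optimal balanced assignment has $\pi(t)=j$.*

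The scores in Theorem 3.2 are integers. Its decision is therefore unchanged under any method that finds such biases, including Sinkhorn's iteration run to this tolerance.

### 3.3 One expert per vertex is necessary

**Lower bound on the number of experts.** We next show that attention, larger experts and a more precise router do not allow fewer experts.

**Theorem 3.4.** *Consider a one-layer model with dropless, dropping, rerouting or balanced routing. Its scores and its experts may be arbitrary real functions of $h_t$.*

1. *If it solves the length-2 path problem, then $b=\Omega(\Delta)$ or $K=\Omega(n)$.*
2. *If it solves the path problem and $b=o(\Delta)$, then $K\ge(1-o(1))n$.*

Since the router can see the whole graph, we cannot simply charge it for communication. We instead ask many queries about one graph and count the ways in which they can be routed. Under balancing, the experts assigned to all these queries are determined by how many queries go to each expert. The proof is in Appendix B.2.

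It matters that the source is named in the last token. Jelassi et al. (2025) fix the source, and in their input format two experts with dropping already solve the length-2 path problem at constant width (Appendix B.3).

**Upper bound on the width of a dense model.** The width in part 1 is tight for $\Delta=n$.

**Proposition 3.5.** *A one-layer dense transformer with $b=O(n)$ solves the length-2 path problem.*

Together, the three bounds give the exchange rate and the critical number of experts.

**Corollary 3.6.** *Consider one-layer balanced models.*

1. *For the length-2 path problem with $\Delta=n$, the least possible $K+b$ is $\Theta(n)$. This order is attained with $K=1$, and also with $b=O(\log n)$.*
2. *For the path problem, allow a width $b=o(\Delta)$ that is at least a sufficiently large multiple of $\log n$. Then the least possible number of experts is $(1+o(1))n$.*

**Parameter-matched comparison.** On longer paths the balanced model stays the same, while a dropless model needs as many bits of width as there are tokens.

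**Proposition 3.7.** *A one-layer dropless model that answers the queries with $\ell=3$ has $b=\Omega(n\Delta)$, for any number of experts.*

**Corollary 3.8.** *For $\Delta=n$ and $p=O(\log n)$, a balanced layer solves the path problem with $O(n)$ non-embedding parameters. A one-layer dense or dropless model needs $\Omega(n^2/\log n)$.*

*Proof.* Theorem 3.2 uses $O(1)$ parameters per expert. Any model has at least $m(H+1)=b/p$ parameters, so Proposition 3.7 gives the second claim. ∎

### 3.4 The treatment of overflow decides what deep models compute

In this section a model is *standard* if it has constant depth, precision $O(\log N)$ and polynomially many parameters. Its input may be followed by polynomially many blank pause tokens. Models and circuit classes are non-uniform.

**Dropping and expert choice stay in $\mathsf{TC}^0$.** These two rules only count tokens.

**Proposition 3.9.** *Every problem solved by standard models with dropless, dropping or expert-choice routing is in $\mathsf{TC}^0$. Hence they cannot solve the path problem for any $\Delta\ge2$, unless $\mathsf{NL}\subseteq\mathsf{TC}^0$.*

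**Rerouting gives comparator circuits.** A comparator circuit has wires initialized with input bits, negated input bits or constants. Each gate replaces the values on two wires by their AND and their OR, and one wire is the output. Polynomial-size comparator circuits can compute everything in $\mathsf{NL}$ (Mayr & Subramanian, 1992; Cook et al., 2014).

**Theorem 3.10.** *For a family of Boolean functions, the following are equivalent.*

1. *It has polynomial-size comparator circuits.*
2. *It is computed by standard models with rerouting.*
3. *It is computed by standard models with rerouting that have one layer, one head, width $13$ and constant experts.*

Thus one narrow, fully causal layer with polynomially many experts and pause tokens can simulate every standard dense transformer. It can also decide directed reachability. The proofs are in Appendix B.4.

## 4 Discussion

Whether experts can substitute for width depends on the router. When tokens are routed separately, the number of experts drops out of the length-2 lower bound, as Jelassi et al. (2025) proved. Under balancing it enters that bound on the same footing as the width, and the resulting bound is tight. The loads and prices of the experts act as a memory shared by all the tokens, and its size grows with the number of experts.

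This computation has a cost. It is carried out by the assignment solver, or by the sequential pass that fills the experts, and a count of active parameters sees neither. Comparisons between sparse and dense models should therefore specify the routing rule. They should also say whether that rule is kept at test time, since removing it can change the class of functions that a model represents.

## A Limitations and future work

Our results concern representation. We ran no experiments and do not claim that training finds these constructions. We assume that routing is performed within one sequence and is kept at test time. Lewis et al. (2021), by contrast, balance across sequences and route greedily at test time. Our rerouting rule is a left-to-right variant of the staged rule of Fedus et al. (2022).

Theorem 3.2 uses edges grouped by their tail. Theorem 3.10 accepts any input format, but it stores a circuit in the positional embeddings. The unconditional lower bounds are for one layer, and the separation at greater depth assumes $\mathsf{NL}\not\subseteq\mathsf{TC}^0$. We do not know how many experts a deep balanced model needs.

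## B Proofs

### B.1 Upper-bound proofs

A set of arcs is a *circulation* if every vertex has as many of its arcs entering as leaving.

**Lemma B.1.** *Let each token $t$ be an arc $(u_t,v_t)$ on $[n]$ with an integer cost $|w_t|\le B$, where $B\ge1$ is an integer. Suppose that each vertex is the tail of exactly $C$ tokens. Set $r_j=(j,j^2,j^3)$. There are embeddings $h_t\in\mathbb Z^3$, depending only on $(u_t,v_t,w_t)$ and of magnitude $\operatorname{poly}(N,B)$, with the following property. In every optimal balanced assignment, each token goes to $u_t$ or $v_t$, and the tokens with $\pi(t)\ne u_t$ form a circulation of minimum cost among those without loops.*

*Proof.* Let $R=Nn+1$ and $\Lambda=NRBn+1$. Let $\lambda_t$ be an integer nearest to $Rw_t/(v_t-u_t)$, with $\lambda_t=0$ for loops. Then $|\lambda_t|\le RB$. Define
$$g_t(j)=-\Lambda(j-u_t)^2(j-v_t)^2-\lambda_t(j-u_t).$$
Let $h_t$ consist of the coefficients of $j$, $j^2$ and $j^3$ in $g_t$, so that
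$$g_t(j)=\langle r_j,h_t\rangle-\Lambda j^4+g_t(0).$$
The sum $\sum_t\pi(t)^4$ is the same for all balanced $\pi$. Hence the router maximizes $g(\pi)=\sum_tg_t(\pi(t))$.

The assignment $\pi(t)=u_t$ is balanced and has $g(\pi)=0$. If some token goes outside its two endpoints, then $g(\pi)\le-\Lambda+NRBn<0$. So an optimal assignment moves some set $F$ of non-loop tokens to their heads and leaves the others at their tails.

Such an assignment is balanced exactly when $F$ is a circulation. For a non-loop token we have $|g_t(v_t)+Rw_t|\le n/2$, and therefore
$$\Big|g(\pi)+R\sum_{t\in F}w_t\Big|\le Nn/2 .$$
Costs are integers and $R>Nn$, so a cheaper circulation always has a strictly larger value of $g$. ∎

**Proof of Theorem 3.2.** Give each edge the cost $2$ and each loop the cost $0$. Treat the query as an arc $(d,s)$ of cost $-(2\ell+1)$. Every vertex is then the tail of exactly $\Delta$ tokens, so Lemma B.1 applies.

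A circulation splits into arc-disjoint simple cycles. A cycle that avoids the query has positive cost. A cycle through the query consists of the query and a path from $s$ to $d$. If that path has length $k$, the cycle costs $2(k-\ell)-1$, which is negative for $k\le\ell$ and positive otherwise.

The minimum-cost circulation is therefore empty if $\operatorname{dist}(s,d)>\ell$. Otherwise it consists of the query and one shortest path. So the last token leaves expert $d$ exactly when the answer is yes. Take $\psi_d=-1$ and $\psi_j=1$ for $j\ne d$.

To mark the path, store $u_t$ in a fourth coordinate that the router ignores, and take $\psi_j(h)=|h^{(4)}-j|-\frac12$. This uses three ReLU neurons and is nonnegative exactly on the tokens that moved. ∎

**Proof of Proposition 3.3.** Let $\tau=1/(4NK^2)$. Set the entries of $P$ below $\tau$ to zero, and then scale down each column whose sum exceeds $C$ so that it sums to $C$. Each step removes total mass at most $1/(4K)$.

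The resulting matrix $P'$ has row sums at most $1$ and column sums at most $C$. By the integrality of bipartite matching polytopes, it is a convex combination of partial assignments that respect the capacities and use only entries of $P$ that are at least $\tau$. Its total mass is at least $N-1/(2K)$, so the incomplete assignments have total weight at most $1/(2K)$.

Since $P_{tj}\ge1/K$, we have $P'_{tj}\ge3/(4K)$. Hence some complete assignment $\pi$ in the combination has $\pi(t)=j$, and a complete assignment is balanced. For any balanced $\pi'$, the biases and normalizers cancel in the product below, giving
$$\exp\Big(\beta\sum_i\big(S_{i\pi(i)}-S_{i\pi'(i)}\big)\Big)=\prod_i\frac{P_{i\pi(i)}}{P_{i\pi'(i)}}\ge\tau^N>e^{-\beta}.$$
The sum in the exponent is an integer greater than $-1$, so $\pi$ is optimal. ∎

**Proof of Proposition 3.5.** Let $k=\lceil\log_2n\rceil$. Encode a set $X\subseteq[n]$ as $z(X)\in\mathbb Z^{\lceil n/k\rceil}$ by packing its indicator vector into $k$-bit integers, and write $z(v)$ for $z(\{v\})$. Let $X$ be the set of out-neighbors of $s$. Let $Y$ consist of $d$ and its in-neighbors. The answer is yes exactly when $X\cap Y\ne\emptyset$.

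The first head gives the tokens of list $u$ the logit $\Gamma(2su-u^2)$, where $\Gamma=\lceil\ln(8n^3)\rceil$. An edge $(u,v)$ has value $\Delta z(v)$, and all other tokens have value $0$. The weight outside list $s$ is at most $ne^{-\Gamma}$, and the values have entries in $[0,n^2]$. So this head returns $z(X)$ to within $1/8$.

The second head attends uniformly. An edge $(u,d)$ has value $2^kNz(u)$, the query has value $2^kNz(d)$, and all other tokens have value $0$. This head returns $2^kz(Y)$. The queries, keys and values of both heads can be stored in separate coordinates of the embedding.

Both heads write to one block that is initially zero. For $p\ge4$, the block then holds $z(X)+2^kz(Y)$ to within $1/4$. For an integer $0\le x<4^k$, let $\chi(x)\in\{0,1\}$ indicate whether the two halves of its binary expansion share a $1$. Extend $\chi$ to a piecewise linear function that is constant within $1/4$ of each integer. This takes $O(n^2)$ ReLU neurons. The MLP outputs the sum of $\chi$ over the block, minus $\frac12$. We have $m=O(n/\log n)$, $H=2$ and $p=O(\log n)$. ∎

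### B.2 Lower-bound proofs

Call a state of the last token *admissible* if it can arise after attention with the permitted errors.

**Lemma B.2.** *In a one-layer model, fix a nonempty set of positions $I\subseteq[N-1]$. There is a message of $O(b)$ bits, depending only on the tokens in $I$ and on the last token, which together with the tokens outside $I$ determines an admissible state of the last token.*

*Proof.* Fix a head and let $J=[N]\setminus I$. Let $Z_I$ be the sum of the exponentiated logits over $I$, and let $\mu_I$ be the corresponding weighted mean of the values. Define $Z_J$ and $\mu_J$ in the same way. The head outputs
$$\mu_J+\operatorname{sigmoid}(\ln Z_I-\ln Z_J)\,(\mu_I-\mu_J).$$
Since $m\le2^p$, logits are at most $2^{5p}$ in magnitude and values are at most $2^{3p}$. Send $\ln Z_I$ and $\mu_I$ rounded to multiples of $2^{-5p}$. This takes $O(mp)$ bits per head. The sigmoid is $\frac14$-Lipschitz, so each output coordinate changes by at most $2^{-5p}+\frac14\cdot2^{-5p}\cdot2^{3p+1}\le2^{-p}$. ∎

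**Lemma B.3.** *Fix $z_1,\dots,z_T\in\mathbb R^K$. For $c\in\mathbb R^K$, let $\pi_c(i)$ be the least $j$ that maximizes $z_{ij}+c_j$. There are at most $\binom{T+K-1}{K-1}$ distinct maps $\pi_c$.*

*Proof.* Replacing $c_j$ by $c_j-\varepsilon j$ for a small $\varepsilon>0$ preserves $\pi_c$ and makes every maximizer unique. So we may assume uniqueness.

Suppose that $\pi_c\ne\pi_{c'}$, but that the two maps send the same number of indices to each $j$. By uniqueness,
$$\sum_i\big(z_{i\pi_c(i)}+c_{\pi_c(i)}\big)>\sum_i\big(z_{i\pi_{c'}(i)}+c_{\pi_{c'}(i)}\big).$$
The terms in $c$ cancel, so $\sum_iz_{i\pi_c(i)}>\sum_iz_{i\pi_{c'}(i)}$. Exchanging $c$ and $c'$ gives the opposite inequality, a contradiction. Thus $\pi_c$ is determined by its $K$ loads, which sum to $T$. ∎

**Lemma B.4.** *There is an absolute constant $\gamma$ with the following property. Let $D\ge2$ and $1\le k\le\Delta$ be integers, and put $q=n-kD-1$. Suppose that a model as in Theorem 3.4 has $K\le q$ and answers all queries with $2\le\ell\le D$. Then $\kappa=K/q$ satisfies*
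$$(1-\kappa)\ln D\le\kappa\ln(e/\kappa)+\gamma Db/k .$$

*Proof.* **The graphs.** Take $q$ source vertices, the destination $d$, and $k$ disjoint chains
$$x_{v,D}\to x_{v,D-1}\to\dots\to x_{v,1},\qquad v\in[k].$$
Given $A\in[D]^{q\times k}$, join each source $u$ to $x_{v,A_{uv}}$ for every $v\in[k]$. Let $G_{A,v}$ be this graph with the single further edge $x_{v,1}\to d$. In $G_{A,v}$ we have $\operatorname{dist}(u,d)=A_{uv}+1$.

There are $T=q(D-1)$ queries $(u,\ell)$ with $u$ a source and $2\le\ell\le D$. Their answers on $G_{A,v}$ determine column $v$ of $A$. We use this to encode $A$.

**The states.** Let $I$ be the set of positions in the lists of the sources. The tokens in $I$ depend only on $A$, and the other graph tokens depend only on $v$. Record the message of Lemma B.2 for each of the $T$ queries. These messages do not depend on $v$, and together they take at most $e^{\gamma bT}$ values. For every $v$, they determine an admissible last-token state for each query on $G_{A,v}$. Use these states, and use exact attention at all other positions.

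**The routing.** Fix the messages and $v$. This fixes the $T$ score vectors of the last token. By causality, the scores of the first $N-1$ tokens depend on $G_{A,v}$ but not on the query. We count the possible lists of routing outcomes for the $T$ queries.

- Under dropless routing there is one such list.
- Under dropping or rerouting, the list is determined by which experts are full when the last token arrives. There are at most $2^K$ possibilities.
- Under balanced routing, let $c_j$ be the best total score of the first $N-1$ tokens when expert $j$ takes $C-1$ of them and every other expert takes $C$. The last token goes to $j$ in some optimal assignment exactly when $j$ maximizes $S_{Nj}+c_j$. Choose the least such $j$. Since $c$ does not depend on the query, Lemma B.3 leaves at most $\binom{T+K}{K}$ lists.

We have $T+K\le qD$. So in every case the number of lists is at most $(eqD/K)^K=(eD/\kappa)^K$.

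**The count.** Record the list of outcomes for each $v\in[k]$. A state and its routing outcome determine the model's answer. The whole record therefore determines $A$, which gives
$$D^{qk}\le e^{\gamma bT}(eD/\kappa)^{Kk}.$$
Take logarithms, divide by $qk$, and use $T\le qD$. ∎

**Proof of Theorem 3.4.** The function $\kappa\ln(e/\kappa)$ increases on $(0,1]$ and is at most $1$ there.

For part 1, take $D=2$ and $k=\min(\Delta,\lfloor n/4\rfloor)$, so that $q\ge n/2-1$. If $K>q/10$, we are done. Otherwise Lemma B.4 gives
$$2\gamma b/k\ge0.9\ln2-0.1\ln(10e)>0.29,$$
so $b=\Omega(k)=\Omega(\Delta)$.

For part 2, take $D=\lfloor(\Delta/b)^{1/3}\rfloor$, which tends to infinity, and $k=Db$. Then $k\le\Delta$ and $kD\le\Delta/D\le n/D$, so $q=(1-o(1))n$. If $K>q$, we are done. Otherwise Lemma B.4 gives $(1-\kappa)\ln D\le1+\gamma$, so $\kappa=1-o(1)$. ∎

**Proof of Proposition 3.7.** Fix $s$, and take disjoint vertex sets $X$ and $Y$ that avoid $s$ and $d$, of sizes $\lfloor n/3\rfloor$ and $\min(\Delta,\lfloor n/3\rfloor)$. For $A\subseteq X\times Y$, $u\in X$ and $v\in Y$, consider the graph with edges $A\cup\{(s,u),(v,d)\}$. The query $(s,3)$ has the answer yes exactly when $(u,v)\in A$.

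Apply Lemma B.2 to the positions in the lists of $X$. The message depends only on $A$. Under dropless routing the last token's state determines the output, so the message determines the answer for every $(u,v)$. It therefore determines $A$, and $b=\Omega(|X||Y|)=\Omega(n\Delta)$. ∎

### B.3 Two experts suffice for a fixed source

We first describe a *lookup head*. Suppose that the embedding of token $t$ contains $1$, $t$, $t^2$, a target position $i_t\le t$, and a value in $[-1,1]$. Give position $t'$ the logit $4(2i_tt'-t'^2)$. The weight off the target is at most $2\sum_{k\ge1}e^{-4k^2}<0.04$. So the exact head returns the target's value to within $0.08$.

Now fix $s$ and $d$. For $i\in[n]$, let token $i$ indicate whether $(s,i)$ is an edge, and let token $n+i$ indicate whether $(i,d)$ is an edge. Append one final token. Use dropping with $K=2$ and $C=n+1$, and let both experts output $-1$.

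The first $n$ tokens and the final token prefer expert 1. Token $n+i$ looks up bit $i$, and it prefers expert 1 exactly when that bit and its own bit are both $1$. This is a linear threshold with a constant margin. The final token is then dropped, and outputs $0$, exactly when a path of length two exists.

### B.4 Proofs for deep models

**Proof of Proposition 3.9.** It suffices to simulate one permitted execution. Constant-depth threshold circuits can add polynomially many numbers, and they can evaluate any function of $O(\log N)$ bits by table lookup.

To simulate a head, subtract the largest logit, look up the exponentials to $O(\log N)$ bits, form the two sums, and divide. With enough bits, this gives a multiple of $2^{-p}$ within $2^{-p}$ of the exact output, as in Merrill & Sabharwal (2023). Scores and experts are computed exactly. All numbers keep $O(\log N)$ bits because the depth is constant.

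Under dropping, a token is served exactly when fewer than $C$ earlier tokens have the same first choice. Under expert choice, an expert takes a token exactly when fewer than $C$ tokens outrank it for that expert. Both conditions are threshold tests on counts, so the model is in $\mathsf{TC}^0$.

Finally, every language in $\mathsf{NL}$ reduces to reachability in a configuration graph of out-degree two with one accepting configuration. Each adjacency list depends on one input bit. This is an instance of the path problem with $\ell=n-1$. ∎

**Proof of Theorem 3.10.** Clearly (3) implies (2).

**(2) implies (1).** We use the following facts about polynomial-size comparator circuits.

- They simulate polynomial-size formulas, and hence $\mathsf{TC}^0$.
- They are closed under negation (Cook et al., 2014, Lemma 7). They are therefore closed under a constant number of compositions, by using a fresh copy of the inner circuit for each wire of the outer one.
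- They can evaluate a comparator circuit whose description is part of the input (Cook et al., 2014, Theorem 4).

Everything except the routing is in $\mathsf{TC}^0$ by the previous proof. Given the scores, form a comparator circuit with one wire per token, initialized to $1$, and $\min(C,N)$ seat wires per expert, initialized to $0$. For each token in turn, apply a gate between its wire and every seat, taking the experts in the token's order of preference and placing the OR on the seat. The token's $1$ moves to the first free seat, exactly as in rerouting.

The description of this circuit is computable in $\mathsf{TC}^0$ by ranking the scores. Evaluating the seats before and after token $t$ reveals $\pi(t)$. The model is thus a composition of constantly many maps that have polynomial-size comparator circuits.

**(1) implies (3).** Take $C=1$, and let the router vector of expert $j$ be $(j,j^2,\dots,j^8)$ on eight coordinates. Five more coordinates support the lookup head of Appendix B.3. Input bit $x_i$ has value $2x_i-1$, and pause tokens have value $0$. The head subtracts its result $y_t\in[-1,1]$ from the first router coordinate. Choose $p=O(\log K)$ large enough that the embeddings below are representable and the permitted errors change each score by less than $1/8$.

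We use two kinds of tokens. In both, we ignore the constant term of the score, which does not affect preferences.

- A *list token* for experts $j_1<\dots<j_k$, with $k\le4$, has the score
$$-10K\prod_{i}(j-j_i)^2-(3+y_t)\,j .$$
This is at least $-4K$ on the list and at most $-10K$ off it. The token prefers $j_1,\dots,j_k$, in that order, to all other experts.
- A *reading token* for experts $a$ and $a+1$ targets an input bit $x_i$ and has the score
$$-10K(j-a)^2(j-a-1)^2-y_tj .$$
Its first choice is $a$ if $x_i=1$, and $a+1$ if $x_i=0$.

All these preferences have margin at least $0.9$, so they survive the errors.

We create experts in increasing order of index. Each input token is a list token for its own private expert. We then use pause tokens to maintain, for each wire, a *current expert* that is full exactly when the wire carries $1$.

To initialize a wire, create two experts $a$ and $a+1$. If the wire holds $x_i$ or $\neg x_i$, add a reading token, and let the current expert be $a$ or $a+1$ respectively. If it holds a constant, let the current expert be $a$, and add a list token for $a$ or for $a+1$ according to whether the constant is $1$ or $0$.

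For a gate on wires with current experts $a<a'$, create two experts $c$ and $c+1$. Add two list tokens, each with the list $(a,a',c,c+1)$. The number of these tokens that pass both $a$ and $a'$ equals the number of those two experts that were already full. So $c$ becomes full exactly when the OR is $1$, and $c+1$ becomes full exactly when the AND is $1$. They become the current experts of the two wires, and no other current expert is touched.

After the last gate, create a final expert $K$. Add a list token for the current expert of the output wire followed by $K$. This token reaches $K$ exactly when the circuit outputs $1$. Let $\psi_K=1$, and let all other experts output $-1$. The numbers of tokens and experts are linear in the size of the circuit and its input, and $N\le K\le2N$. ∎
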